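# Any Algorithm for Submodular Maximization Can Be Made Robust to Biased Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation, search and hiring systems select subsets of items using scores that can be biased against socially salient groups. For linear objectives with a size constraint, proportional representation recovers almost all of the utility lost to such bias. Mehrotra and Vishnoi raised the question for submodular objectives and answered it when the objective splits into a few disjoint categories. We show that no such structure is needed.

In our model each item has one latent score, and groups are assigned at random. The scores of all groups but one are distorted by unknown increasing functions. We give a polynomial-time black-box reduction that turns any $\alpha$-approximation algorithm for the unbiased problem into one whose latent utility is at least $(1-\varepsilon)\alpha\cdot\mathrm{OPT}$ minus the value of $O(\log n)$ items. It applies to every constraint, and to every monotone submodular objective that grows with the scores but no faster than proportionally. The output also represents the groups nearly proportionally, although no quota is imposed. In contrast, any rule that corrects the scores without consulting the objective can lose almost all utility, even when the optimum is worth $\Omega(\sqrt n)$ items.

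## 1 Introduction

A platform that assembles a playlist, a results page or a shortlist starts from a quality score for each of $n$ items. Similar items are partly redundant, so the value of a subset is usually modeled by a submodular function. The subset must also be feasible: it may have to fit a budget, or match applicants to openings. With $w$ the vector of scores and $\mathcal I$ the family of feasible sets, the platform wants to attain

$$\mathrm{OPT}:=\max_{S\in\mathcal I}F(S,w).\tag{1}$$

**A family of objectives.** We allow any $F$ that is monotone submodular in $S$ and that grows with the scores, but no faster than proportionally (Definition 3.1). Examples include

$$\sum_j g_j\Big(\sum_{i\in S}(d_{ij}w_i+d'_{ij})\Big),\qquad \sum_j\max_{i\in S}d_{ij}w_i,\qquad \log\det\Big(I+\sum_{i\in S}w_iz_iz_i^{\top}\Big).$$

Here the $g_j$ are increasing and concave with $g_j(0)=0$. The numbers $d_{ij},d'_{ij}\ge0$ and the vectors $z_i$ are known features, such as genres, similarities or embeddings.

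**A model of bias.** Following Kleinberg and Raghavan [KR18] and Mehrotra and Vishnoi [MV23], the items are divided into groups $G_1,\dots,G_p$. For $i\in G_\ell$ the platform observes $\widehat w_i=\phi_\ell(w_i)$, where $\phi_\ell$ is an unknown increasing function. The latent scores $w_i$ are arbitrary numbers in $[\tau,1/\tau]$. The groups are drawn at random, each with a share of at least $\gamma$, and one of them is unbiased.

> *Can every guarantee that is achievable for Program (1) from $w$ also be achieved from $\widehat w$?*

**Related work.** For a linear objective with a size constraint, representation constraints improve latent utility [KR18] and can make it near-optimal [CMV20, MPV22]. For submodular objectives, [MV23] give a negative result for fixed group quotas. They also give an algorithm for

$$F(S,w)=\sum_{j=1}^m g_j\Big(\sum_{i\in S\cap C_j}w_i\Big),\qquad |S|\le k,\tag{2}$$

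when the categories $C_1,\dots,C_m$ are disjoint. It attains $(1-\varepsilon)\mathrm{OPT}$ once $k$ exceeds $\widetilde O(\varepsilon^{-4}\tau^{-4}\gamma^{-10}m^8)$.

These algorithms rely on the optimum consisting of the top items of a few fixed classes. It is then enough to decide how many items each group contributes to each class. Facility location, determinantal objectives and matchings have no such structure.

**Our contributions.** We first examine the other standard intervention, which is to repair the scores and then optimize. Every repair rule that does not consult the objective can lose all but an arbitrarily small fraction of $\mathrm{OPT}$, even for $k=\Omega(\sqrt n)$ (Theorem 4.1).

Our main result (Theorem 4.2) answers the question above positively whenever each item is worth a small enough part of the optimum. Let $\mathcal A$ be any $\alpha$-approximation algorithm for Program (1), and let $b$ be the largest latent value of a single item. Using $\mathcal A$ as a black box, we find a feasible set $S$ that, with high probability, satisfies

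$$F(S,w)\ \ge\ (1-\varepsilon)\,\alpha\cdot\mathrm{OPT}-b\cdot\mathrm{poly}\big(\tfrac1\varepsilon,\tfrac1\gamma,\log\tfrac1\tau\big)\cdot\log n.$$

The loss does not depend on the number of attributes, on the constraint, or on the severity of the bias. For example, the ratio $1-1/e$ for matroid [CCPV11] and knapsack [Svi04] constraints survives bias up to this loss, as does the ratio $1$ for weighted matching. The set $S$ is also nearly proportional within each of any polynomially many categories named in advance.

For objective (2), the method removes the disjointness assumption and reduces the dependence on $m$ from $m^8$ to $\widetilde O(m)$ (Corollary 4.4). Finally, two examples show that an additive loss is unavoidable and that the result fails if an item carries two biased scores (Theorem 4.5).

## 2 Other related work

**Selection under bias.** Boehmer et al. [BCHMV23] study multiwinner score functions with many i.i.d. biased rankings, under order-preservation conditions. Celis et al. [CKVX24] study assignment to institutions with i.i.d. utilities and preferences. Both analyze representation constraints for a specific problem. Feldman et al. [FFMSV15] repair data by aligning the quantiles of the groups, independently of the downstream algorithm. Work on submodular maximization with fairness constraints, such as [MST26, CRSVZ26], assumes that the true objective can be evaluated. We know of no earlier general reduction from biased to unbiased optimization.

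**Related techniques.** Our algorithm draws on several known ideas.

- Giving optimistic estimates to an approximation oracle is standard in combinatorial bandits [CWY13]. Patching a predictor until it passes a list of audits is the method of multicalibration [HKRR18] and decision calibration [ZKSME21]. These methods observe true outcomes, which we never do for a biased group.
- Hiding information from an arbitrary selection procedure, so that its errors can be estimated by symmetry, underlies knockoffs [BC15] and masking [LF18].
- We use inverse-probability weights [HT52], and we control adaptivity by description length [DFHPRR15].

## 3 Model

There are $n\ge2$ items with latent scores $w\in[\tau,1/\tau]^n$, where $0<\tau\le1/2$ is known. The feasible family $\mathcal I\subseteq2^{[n]}$ is nonempty and otherwise arbitrary. For $a\in\mathbb R^n$ and $U\subseteq[n]$ we write $a(U)=\sum_{i\in U}a_i$.

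**Definition 3.1 (Admissible objectives).** A function $F(S,x)$ of $S\subseteq[n]$ and $x\in[\tau,1/\tau]^n$ is *admissible* if:

1. for each $x$, the function $F(\cdot,x)$ is monotone and submodular, with $F(\emptyset,x)=0$;
2. if $\lambda\ge1$ and $x'_i\le\lambda x_i$ for all $i\in S$, then $F(S,x')\le\lambda F(S,x)$.

Taking $\lambda=1$ shows that $F(S,x)$ is nondecreasing in the scores of $S$ and does not depend on the other scores. We assume that $F$ is not identically zero and can be evaluated at any $(S,x)$. We write

$$b:=\max_i F(\{i\},w).$$

This quantity is not known to the algorithm.

**Definition 3.2 (Model of bias).** An item $i\in G_\ell$ has observed score $\widehat w_i=\phi_\ell(w_i)$, where $\phi_1,\dots,\phi_p$ are unknown and strictly increasing. There is a known nonempty set $R\subseteq[p]$ such that $\max_{r\in R}\phi_r(x)=x$ for all $x$.

The case $R=\{1\}$ is the assumption under which [MV23] analyze their algorithm. The case $R=[p]$ covers biases that only lower scores when some group is unbiased, even if the platform does not know which one.

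**Definition 3.3 (Random groups).** Let $\chi(i)\in[p]$ be the observed group of item $i$. There are known probability vectors $\pi_i=(\pi_{i1},\dots,\pi_{ip})$ with entries at least $\gamma$, and a known $\kappa\ge0$, such that for every labeling $\chi_0$,

$$\Pr[\chi=\chi_0]\le e^{\kappa}\prod_i\pi_{i,\chi_0(i)}.$$

The scores, the bias functions, $F$ and $\mathcal I$ are fixed before $\chi$ is drawn.

Independent labels have $\kappa=0$. The model of [MV23] is a uniformly random partition with prescribed sizes. It has $\pi_{i\ell}=|G_\ell|/n$ and $\kappa=p\ln(n+1)$, because under independent labels the prescribed size vector is the most likely of at most $(n+1)^p$ possibilities. Since $\pi_i$ may depend on $i$, our model also lets a group's share vary with known features such as genre.

**Problem 1.** We are given an algorithm $\mathcal A$, fixed before the groups are drawn. It maps each $x\in[\tau,1/\tau]^n$ to a set $\mathcal A(x)\in\mathcal I$ with $F(\mathcal A(x),x)\ge\alpha\max_{S\in\mathcal I}F(S,x)$. Using $\widehat w$ and the groups, find $S\in\mathcal I$ with $F(S,w)$ nearly as large as $\alpha\cdot\mathrm{OPT}$.

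## 4 Theoretical results

### 4.1 Repairing the scores does not guarantee high latent utility

A *repair rule* is any map, possibly randomized, from the groups and $\widehat w$ to a vector $\widetilde w\in[\tau,1/\tau]^n$. It has no access to $F$. Matching each group's quantiles to those of the unbiased group is one example.

**Theorem 4.1 (Repair rules do not guarantee any fraction of OPT).** For every $0<\eta\le1/4$ there is $c>0$ such that the following holds whenever $1/c\le k\le c\sqrt n$. Let $\tau=\eta$ and $\mathcal I=\{S:|S|\le k\}$. Let each item independently join the unbiased group $G_1$ with probability $\eta$, and $G_2$ otherwise.

For every repair rule there are $w$, $\phi_2$ and a linear objective $F(S,x)=\sum_{i\in S}d_ix_i$ with $\mathrm{OPT}\ge kb/4$, such that maximizing $F(\cdot,\widetilde w)$ yields expected latent utility $O(\eta)\cdot\mathrm{OPT}$.

The proof appears in Section 5.1.

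### 4.2 A reduction that preserves any approximation ratio

Fix $0<\varepsilon\le1/4$, $0<\delta<1$ and an integer $J\ge1$. Set

$$L=1+\lfloor\log_{1+\varepsilon}\tau^{-2}\rfloor,\qquad \rho=\frac{\varepsilon}{L},\qquad \theta=\frac{\varepsilon\rho}{12},$$

$$\Lambda=\kappa+pL\ln(n+1)+\ln\frac{8pLJ}{\delta},\qquad D=\frac{3\Lambda}{\gamma\theta},\qquad K=\frac{6LD}{\rho}=\frac{216L^3\Lambda}{\gamma\varepsilon^3}.$$

For $s\in[L]$ let $v_s=\tau(1+\varepsilon)^{s-1}$. The *true level* of item $i$ is $s_i=\max\{s:v_s\le w_i\}$, so that $v_{s_i}\le w_i\le(1+\varepsilon)v_{s_i}$.

**Our algorithm.** The algorithm has two parts. The first part computes a vector $y\in[L]^n$ of *displayed levels*. It is guided by *audits*. An audit is any map, fixed before the groups are drawn, that assigns to each $y\in[L]^n$ a weight vector $a\in[0,1]^n$. A typical audit runs $\mathcal A$ on the scores $(v_{y_i})_i$ and returns the indicator vector of its output.

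> **Algorithm 1 (Calibration).** *Input:* $\widehat w$, the groups, and at most $J$ audits.
>
> 1. Independently for each item, draw a *cap* $c_i$. It equals each $s\in[L]$ with probability $\rho$, and equals $\infty$ with probability $1-\varepsilon$. Set the estimate $e_i:=L$.
> 2. Set $y_i:=\min(e_i,c_i)$ for all $i$.
> 3. For each audit, let $a$ be its weight vector at $y$. For $\ell\in[p]$, $2\le s\le L$ and $U\subseteq[n]$, write
> $$M_{\ell s}(U):=\sum_{i\in U\cap G_\ell:\ c_i\in\{s-1,s\}}\frac{a_i}{\pi_{i\ell}}.$$
> Compute $X_{\ell s}:=M_{\ell s}(\{i:e_i\ge s\})$ and $Y_s:=\max_{r\in R}M_{rs}(\{i:\widehat w_i\ge v_s\})$.
> 4. Call $(\ell,s)$ *flagged* if $X_{\ell s}>(1+3\theta)Y_s+3D$ for some audit. If no pair is flagged, return $y$.
> 5. Choose a flagged pair $(\ell,s)$. Among the items of $G_\ell$ with $e_i\ge s$, take all those with the smallest observed score and set their estimates to $s-1$. Go to Step 2.

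A flagged pair has $X_{\ell s}>0$, so Step 5 lowers at least one estimate. There are therefore at most $nL$ rounds. We call item $i$ *capped* if $c_i<\infty$.

The second part builds audits from $\mathcal A$. It uses the marginal contributions

$$\Delta_i(S,x):=F(S\cap[i],x)-F(S\cap[i-1],x).$$

> **Algorithm 2 (Reduction).** *Input:* $\widehat w$, the groups, $F$, $\mathcal A$, and sets $C_1,\dots,C_m$ within which proportional representation is wanted.
>
> 1. Let $b_0:=\max_iF(\{i\},\tau\mathbf 1)$. For $t\in[L]$ let $\beta_t:=(1+\varepsilon)^tb_0$. These are guesses for $b$.
> 2. For $t\in[L]$ define, as functions of $y$,
> $$x^t_i:=\max\{v_s:\ s\le y_i,\ F(\{i\},v_s\mathbf 1)\le\beta_t\},\qquad S^t:=\mathcal A(x^t).$$
> 3. Run Algorithm 1 with $J=L(m+1)$ audits. For each $t$, these are the vector $(\Delta_i(S^t,x^t)/\beta_t)_i$ and the indicator vectors of $S^t\cap C_1,\dots,S^t\cap C_m$.
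> 4. At the returned $y$, output the set $S^t$ with the largest value of $V_t:=(1-\varepsilon)F(S^t,x^t)-K\beta_t$.

**Main theoretical result.**

**Theorem 4.2 (Latent utility guarantee of Algorithm 2).** Let $F$ be admissible, let $\mathcal A$ be as in Problem 1, and let $C_1,\dots,C_m$ be any sets fixed before the groups are drawn. Algorithm 2 makes at most $nL^2$ calls to $\mathcal A$ and polynomially many other operations and evaluations of $F$. With probability at least $1-\delta$ over the groups and the caps, its output $S\in\mathcal I$ satisfies

$$F(S,w)\ \ge\ \max_tV_t\ \ge\ (1-4\varepsilon)\,\alpha\cdot\mathrm{OPT}-2Kb$$

and, for all $j\in[m]$ and $\ell\in[p]$,

$$\Big|\,|S\cap C_j\cap G_\ell|-\sum_{i\in S\cap C_j}\pi_{i\ell}\Big|\le2\varepsilon|S\cap C_j|+2K.$$

For independent groups, and for the groups of [MV23],

$$K=O\Big(\frac{p\,\log^4(1/\tau)}{\gamma\,\varepsilon^{7}}\,\log\frac{nm}{\delta}\Big).$$

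Thus $k\gg\log n$ suffices for near-optimal utility on the instances of Theorem 4.1. The value $\max_tV_t$ is computed from observed data, so the platform also obtains a lower confidence bound on the latent utility of its selection.

The theorem rests on the following guarantee for Algorithm 1, which involves no objective at all.

**Theorem 4.3 (Calibration against arbitrary audits).** With probability at least $1-\delta/2$, Algorithm 1 returns $y$ with the following properties. In (b) and (c), $a$ is the weight vector of any of the audits at $y$.

- (a) Every uncapped item has $y_i\ge s_i$.
- (b) $a(\{i:y_i>s_i\})\le\varepsilon\,a([n])+K$.
- (c) $\big|a(G_\ell)-\sum_ia_i\pi_{i\ell}\big|\le2\varepsilon\,a([n])+2K$ for every $\ell$.

Part (a) ensures that good solutions still look good under $y$. Part (b) ensures that the solution chosen under $y$ is about as good as it looks.

For strongly concave $g_j$ in (2), a single item can be worth a sizable part of $\mathrm{OPT}$. Theorem 4.3 still gives a purely multiplicative guarantee there.

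**Corollary 4.4 (Overlapping categories).** Consider objective (2) with arbitrary known sets $C_1,\dots,C_m$, and take $J=m$. If $k\ge4mK/(\varepsilon\tau)^2$, then a polynomial-time algorithm attains $(1-9\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$.

For the groups of [MV23], the required budget is $\widetilde O(\varepsilon^{-9}\tau^{-2}\gamma^{-2}m\log n)$. This improves on their bound in $m$, $\tau$ and $\gamma$. It is worse in $\varepsilon$ and has an extra factor of $\log n$. The three results are proved in Sections 5.2–5.4.

**Two extensions.** First, $\mathcal A$ may be randomized, with failure probability $\delta'$ per call. Give each possible input its own random string, drawn on first use and then stored. Conditioned on these strings the audits are fixed, so Theorem 4.2 holds with additional failure probability $nL^2\delta'$.

Second, the proof uses submodularity only through the relations (7) in Section 5.3. It therefore covers monotone fractionally subadditive objectives whenever weights satisfying (7) can be computed.

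### 4.3 Limits on what any algorithm can recover

**Theorem 4.5.** Let the items be assigned independently and uniformly to $p\ge2$ groups, with $G_1$ unbiased and $\mathcal I=\{S:|S|\le k\}$. There is an absolute constant $c>0$ such that, in each of the following settings, every algorithm has expected latent utility at most $0.8\cdot\mathrm{OPT}$ on some instance.

- (a) Here $\tau\le1/10$ and $p\log(1/\tau)\ge1/c$, and $n$ and $k$ are suitably chosen. The objective is linear, and $\mathrm{OPT}=\Omega(p\log(1/\tau))\cdot b$.
- (b) Here $p=2$, $\tau=10^{-4}$ and $1/c\le k\le c\sqrt n$. Each item has two latent scores, both distorted by its group's bias function. The objective is linear, and $\mathrm{OPT}\ge kb/2$.

By (a), the additive term in Theorem 4.2 must grow with $p$ and $\log(1/\tau)$. By (b), the theorem does not extend to several biased scores per item. The general model of [MV23] allows several, although their guarantee also assumes one. The proof appears in Section 5.5.

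### 4.4 Proof overview of the main result

**Technical challenge.** The unbiased group can determine how many items of $G_2$ exceed a given latent score only to within about $\sqrt n$. An optimizer may take its entire selection from this uncertain window. Rounding the window down does not help, because the true optimum may lie there too.

**Two levels.** Suppose items are either high or low, $G_1$ is displayed correctly, and the cutoff for $G_2$ is too generous. A truly high item is then displayed as high whichever group it is in, so the input of $\mathcal A$ says nothing about its group. The truly high items in the output of $\mathcal A$ must therefore be split proportionally. A significant excess of $G_2$ among the selected items displayed as high shows that its cutoff can safely be raised. If there is no excess, few selected items are overestimated.

**Many levels.** With three levels this argument breaks. A medium item may be displayed as medium in $G_1$ and as high in $G_2$, so its display reveals its group. The caps restore the symmetry. An item with cap $s$ and true level at least $s$ is displayed at $s$ in every group. As a result, the statistics $M_{\ell s}$ of all groups estimate the same measure $\nu_s$ (Lemma 5.3), whatever $\mathcal A$ does. The difference $X_{\ell s}-Y_s$ then estimates the measure of the items lying between the group's cutoff and the correct one.

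**Adaptivity.** The same group labels are reused in every round, and $\mathcal A$ has too many possible outputs for a union bound. However, the state of Algorithm 1 is described by $pL$ cutoffs. A union bound over these costs a factor of $(n+1)^{pL}$, which is the source of the $\log n$.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

We begin with a standard use of Ramsey's theorem. It applies with one or two scores per item.

**Lemma 5.1.** Fix $n$, $\zeta>0$, and a finite set $\Omega$ of possible latent scores. Consider a randomized procedure that maps the groups and the observed scores to one of finitely many outputs. There are increasing $\phi_2,\dots,\phi_p$ under which its output is within total variation distance $\zeta$ of the output of an *ordinal* procedure. An ordinal procedure sees only the groups, the scores in $G_1$, and the order of the scores within each other group.

*Proof.* Let $N$ be the total number of scores. A *pattern* specifies the groups, the scores in $G_1$, and the weak order of all other observed scores. There are finitely many patterns. Positive integers $z_1<\dots<z_N$ turn a pattern into an input by assigning $z_t$ to the $t$-th smallest distinct score outside $G_1$.

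Color $\{z_1,\dots,z_N\}$ by the list of output distributions on all patterns, rounded so finely that equal colors imply distance at most $\zeta$. By Ramsey's theorem there is an infinite set $Z$ whose $N$-subsets all have one color. Let $\phi_2,\dots,\phi_p$ map $\Omega$ increasingly into consecutive blocks of $Z$, and extend them to increasing functions.

Every input now arises from an $N$-subset of $Z$, after padding with larger elements. Its pattern is determined by what an ordinal procedure sees, and the pattern determines the output distribution up to $\zeta$. ∎

Our hard instances are built from independent uniform variables $u_1,\dots,u_n\in[0,1]$. To apply Lemma 5.1, we round the $u_i$ to a fine grid. As the grid is refined, the probability that rounding changes a comparison between two $u_i$, or with a fixed threshold, tends to zero. Up to an arbitrarily small error, we may therefore assume that the procedure is ordinal and that the $u_i$ are unrounded.

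For $k\le n/4$ let

$$P:=\{i:\ 1/2<u_i\le1/2+k/n\}.$$

Condition on the groups, on $(u_i)_{i\in G_1}$, and on the order of $(u_i)_{i\in G_2}$. If $i$ has rank $r$ in $G_2$, then the density of $u_i$ at $t$ is $|G_2|\Pr[\mathrm{Bin}(|G_2|-1,t)=r-1]$. This is $O(\sqrt n)$ for $t\in[1/2,3/4]$. So any set $E\subseteq G_2$ of at most $h$ items chosen by an ordinal procedure from this information satisfies

$$\mathbb E|E\cap P|=O(hk/\sqrt n).\tag{3}$$

*Proof of Theorem 4.1.* Call $i$ *low* if $u_i\le1/2$. Let $w_i=\eta(1+u_i)$ for low items and $w_i=1+u_i$ for the others. Let $d_i=3$ for low items, $d_i=1$ for $i\in P$, and $d_i=0$ otherwise. Items of $P$ are worth between $1$ and $2$, and all other items are worth at most $6\eta$. In particular $b\le2$.

Partition $[\tau,1/\tau]$ into $Q=O(\log(1/\eta))$ intervals whose endpoints have ratio at most $2$. Classify the items by the interval containing $\widetilde w_i$. Let $E$ consist of the $3k$ items of $G_2$ with the smallest observed scores in each class, or all of them if there are fewer. The set $E$ is computed without $F$, and Lemma 5.1 lets us treat it as the output of an ordinal procedure.

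Let $S$ maximize $F(\cdot,\widetilde w)$, and let $i\in S\cap P\cap G_2$. Every low item $j$ in the class of $i$ has $3\widetilde w_j>\widetilde w_i$, so it is also in $S$. There are thus fewer than $k$ such items. Every item with a smaller latent score than $i$ is low or lies in $P$. Hence $i\in E$ whenever $|P|\le2k$.

By (3) and a Chernoff bound, for small enough $c$,

$$\mathbb E|S\cap P|\le\mathbb E|P\cap G_1|+O(Qk^2/\sqrt n)+k\Pr[|P|>2k]\le2\eta k.$$

The expected utility is therefore $O(\eta)k$. With probability at least $1/2$ we have $|P|\ge k/2$, and then $\mathrm{OPT}\ge k/2\ge kb/4$. By averaging, some $u$ with this property has expected utility $O(\eta)k$. ∎

### 5.2 Proof of Theorem 4.3

**Lemma 5.2.** Let $X$ be a sum of independent variables in $[0,\xi]$, with mean $\mu$, and let $0<\vartheta\le1$. Then $|X-\mu|\le\vartheta\mu+3\xi\Lambda/\vartheta$ with probability at least $1-2e^{-\Lambda}$.

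*Proof.* Let $t=\vartheta\mu+3\xi\Lambda/\vartheta$. Bernstein's inequality bounds the failure probability by $2\exp(-t^2/(2\xi\mu+2\xi t/3))$. Since $\mu\le t/\vartheta$, the denominator is at most $3\xi t/\vartheta$. Finally, $\vartheta t/(3\xi)\ge\Lambda$. ∎

**Step 1: A fixed system of cutoffs.** An *upper set* is a set of the form $\{i\in[n]:w_i\ge t\}$. There are at most $n+1$ upper sets, and they form a chain. Define

$$T_s:=\{i\in[n]:w_i\ge v_s\},\qquad T_{rs}:=\{i\in[n]:\phi_r(w_i)\ge v_s\}\quad(r\in R).$$

By Definition 3.2, $T_{rs}\subseteq T_s$ for all $r\in R$. Equality holds for some $r\in R$: if $T_s$ is nonempty, choose $r$ such that $\phi_r$ fixes the smallest score in $T_s$.

A *cutoff system* $H$ is a family of upper sets $H_{\ell s}$, for $\ell\in[p]$ and $s\in[L]$, such that

$$H_{\ell s}\supseteq T_s\qquad\text{and}\qquad H_{\ell1}\supseteq H_{\ell2}\supseteq\dots\supseteq H_{\ell L}.$$

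Note that $H_{\ell1}=T_1=[n]$, and put $H_{\ell,L+1}=\emptyset$. We think of $H_{\ell s}$ as the items that would be estimated at level $s$ or higher if they were in group $\ell$. The collection of cutoff systems does not depend on the groups or the caps, and it has at most $(n+1)^{pL}$ members.

Fix $H$ and an audit. Assume for now that the labels $\chi(i)$ are independent with laws $\pi_i$. Let

$$y^H_i:=\min\big(c_i,\ \max\{s:i\in H_{\chi(i),s}\}\big).$$

Condition on $y^H=y$ for some $y$ of positive probability. This fixes the audit's weight vector $a$. The pairs $(\chi(i),c_i)$ remain independent, because $y_i^H$ depends only on the $i$-th pair.

Let $q_i$ be the unconditional probability that $y^H_i=y_i$. For $2\le s\le L$ define

$$N_s:=\{i:y_i\in\{s-1,s\}\},\qquad \nu_s(U):=\sum_{i\in U\cap N_s}\frac{\rho\,a_i}{q_i},$$

$$B_s:=N_s\cap\Big(\bigcup_\ell H_{\ell s}\setminus T_s\Big),\qquad B:=\bigcup_{s=2}^LB_s.$$

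All of these are determined by $H$, $y$ and the audit.

**Lemma 5.3.**

1. For every $\ell$, $s\ge2$ and fixed $U\subseteq H_{\ell s}$, we have $\mathbb E[M_{\ell s}(U)\mid y^H=y]=\nu_s(U)$.
2. $\sum_{s=2}^L\nu_s(T_s)\le2a([n])$.
3. For $i\notin B$, we have $\Pr[\chi(i)=\ell\mid y^H=y]=\pi_{i\ell}$.

*Proof.* (1) Let $i\in H_{\ell s}$. If $\chi(i)=\ell$ and $c_i\in\{s-1,s\}$, then $y^H_i=c_i$. Therefore

$$\Pr\big[\chi(i)=\ell,\ c_i\in\{s-1,s\},\ y_i^H=y_i\big]=\pi_{i\ell}\,\rho\cdot\mathbf 1[i\in N_s].$$

Divide by $q_i$, multiply by $a_i/\pi_{i\ell}$, and sum over $i\in U$.

(2) Let $i\in T_s\cap N_s$. Then $i\in H_{\ell s}$ for every $\ell$, so $c_i=y_i$ implies $y^H_i=y_i$. Hence $q_i\ge\rho$, and $\nu_s(T_s)\le a(N_s)$. Each item lies in at most two of the sets $N_s$.

(3) Let $s=y_i$. The probability $\Pr[y^H_i=s\mid\chi(i)=\ell]$ equals $0$ if $i\notin H_{\ell s}$, equals $\rho$ if $i\in H_{\ell,s+1}$, and equals $\Pr[c_i\ge s]$ otherwise.

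Membership of $i$ in $H_{\ell s}$ does not depend on $\ell$. This is trivial for $s=1$. For $s\ge2$ it follows from $i\notin B_s$, since $i$ then lies either in $T_s$ or in none of the $H_{\ell s}$. In the same way, membership in $H_{\ell,s+1}$ does not depend on $\ell$, because either $s=L$ or $i\notin B_{s+1}$. So the probability is the same for all $\ell$, and Bayes' rule gives the claim. ∎

**Step 2: All cutoff systems at once.** Let $\mathscr E$ be the event that the following bounds hold for every cutoff system $H$ and every audit, with all quantities evaluated at $y=y^H$. First, for all $\ell$ and $s\ge2$,

$$|M_{\ell s}(U)-\nu_s(U)|\le\theta\nu_s(U)+D\quad\text{for }U=H_{\ell s}\text{ and, if }\ell\in R,\text{ for }U=T_{\ell s}.\tag{4}$$

Second, for all $\ell$,

$$\Big|a(G_\ell\setminus B)-\sum_{i\notin B}a_i\pi_{i\ell}\Big|\le\theta\,a([n])+D.\tag{5}$$

Conditioned on $y^H$, each bound concerns a sum of independent variables in $[0,1/\gamma]$ whose mean is given by Lemma 5.3. By Lemma 5.2, each fails with probability at most $2e^{-\Lambda}$. There are at most $2pL$ bounds for each system and audit.

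Passing from independent labels to those of Definition 3.3 multiplies the probability of any event by at most $e^\kappa$. Hence

$$\Pr[\neg\mathscr E]\le e^\kappa\cdot(n+1)^{pL}\cdot J\cdot 2pL\cdot2e^{-\Lambda}=\delta/2.$$

The rest of the proof is deterministic and assumes $\mathscr E$.

**Step 3: Estimates never fall below the truth.** We prove two invariants by induction over the rounds.

- (I1) $e_i\ge s_i$ for all $i$.
- (I2) If $i$ and $j$ are in the same group and $w_i\le w_j$, then $e_i\le e_j$.

Both hold initially. Suppose they hold at the start of a round, and define

$$H_{\ell s}:=T_s\cup\{i\in[n]:\ w_i\ge w_j\text{ for some }j\in G_\ell\text{ with }e_j\ge s\}.$$

This is a cutoff system. By the invariants, an item $i\in G_\ell$ lies in $H_{\ell s}$ exactly when $e_i\ge s$. So in this round

$$y=y^H,\qquad X_{\ell s}=M_{\ell s}(H_{\ell s}),\qquad Y_s=\max_{r\in R}M_{rs}(T_{rs}).$$

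For any audit, write $\mu_{\ell s}=\nu_s(H_{\ell s})$ and $\mu_s=\nu_s(T_s)$. Since $\mu_s=\max_{r\in R}\nu_s(T_{rs})$, the bounds (4) give

$$|X_{\ell s}-\mu_{\ell s}|\le\theta\mu_{\ell s}+D,\qquad|Y_s-\mu_s|\le\theta\mu_s+D.\tag{6}$$

If $H_{\ell s}=T_s$, then $\mu_{\ell s}=\mu_s$. Using $\theta\le1/3$, we get

$$(1+3\theta)Y_s+3D\ \ge\ (1+2\theta-3\theta^2)\mu_s+(2-3\theta)D\ \ge\ (1+\theta)\mu_s+D\ \ge\ X_{\ell s}.$$

So a flagged pair $(\ell,s)$ has $H_{\ell s}\ne T_s$. This means that some $j\in G_\ell$ has $e_j\ge s$ and $w_j<v_s$.

Since $\phi_\ell$ is strictly increasing, the items changed in Step 5 of Algorithm 1 have latent score at most $w_j$. Their true level is thus at most $s-1$, which preserves (I1). Items of $G_\ell$ with equal scores are changed together. Those with smaller scores already have $e_i\le s-1$, and those with larger scores keep $e_i\ge s$. This preserves (I2).

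Part (a) follows from (I1), because an uncapped item has $y_i=e_i$.

**Step 4: The last round.** Let $H$ be the cutoff system of the last round, and fix an audit. No pair is flagged, so (6) gives

$$(1-\theta)\mu_{\ell s}-D\le(1+3\theta)\big((1+\theta)\mu_s+D\big)+3D.$$

Rearranging and using $\theta\le1/9$,

$$\mu_{\ell s}-\mu_s\le\frac{5+3\theta}{1-\theta}\,(\theta\mu_s+D)\le6(\theta\mu_s+D).$$

Upper sets form a chain, so for each $s$ the union $\bigcup_\ell H_{\ell s}$ equals $H_{\ell s}$ for a single $\ell$. For that $\ell$, since $q_i\le1$,

$$\rho\,a(B_s)\le\nu_s(H_{\ell s}\setminus T_s)=\mu_{\ell s}-\mu_s.$$

Summing over $s$ and applying Lemma 5.3(2),

$$a(B)\le\frac{12\theta}{\rho}\,a([n])+\frac{6LD}{\rho}=\varepsilon\,a([n])+K.$$

If $y_i>s_i$, then $s:=y_i$ is at least $2$ and $i\in H_{\chi(i),s}\setminus T_s$. So $i\in B$, which proves (b).

For (c), the items of $B$ contribute at most $a(B)$ to the deviation, and the other items are covered by (5). The total is at most $(\varepsilon+\theta)a([n])+K+D\le2\varepsilon\,a([n])+2K$. ∎

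### 5.3 Proof of Theorem 4.2

For all $S$, $U$ and $x$,

$$0\le\Delta_i(S,x)\le F(\{i\},x),\qquad\sum_i\Delta_i(S,x)=F(S,x),\qquad\sum_{i\in U}\Delta_i(S,x)\le F(S\cap U,x).\tag{7}$$

The first relation follows from monotonicity and submodularity, and the second by telescoping. The third holds because $\Delta_i(S,x)\le\Delta_i(S\cap U,x)$ for $i\in U$.

The vector $x^t$ is well defined because $s=1$ always qualifies. It satisfies $F(\{i\},x^t)\le\beta_t$, so all audits take values in $[0,1]^n$. Each of the at most $nL$ rounds makes $L$ calls to $\mathcal A$.

Assume the conclusions of Theorem 4.3. The representation guarantee is part (c) applied to the indicator audits. It remains to prove the two utility inequalities.

**Each $V_t$ is a lower bound on latent utility.** Let $U=\{i:y_i\le s_i\}$. For $i\in U$ we have $x^t_i\le v_{y_i}\le w_i$. Let $a_i=\Delta_i(S^t,x^t)/\beta_t$. By admissibility, (7) and Theorem 4.3(b),

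$$F(S^t,w)\ge F(S^t\cap U,w)\ge F(S^t\cap U,x^t)\ge\beta_t\,a(U)\ge\beta_t\big((1-\varepsilon)a([n])-K\big)=V_t.$$

**Some $V_t$ is large.** Admissibility gives $b_0\le b\le\tau^{-2}b_0\le\beta_L$. So some $t\in[L]$ has $b\le\beta_t\le(1+\varepsilon)b$. Fix this $t$.

Let $W$ be the set of uncapped items. For $i\in W$, Theorem 4.3(a) gives $y_i\ge s_i$. Also $F(\{i\},v_{s_i}\mathbf 1)\le F(\{i\},w)\le\beta_t$. Hence $x^t_i\ge v_{s_i}\ge w_i/(1+\varepsilon)$.

Let $S^\star$ be an optimal set, chosen independently of the caps. The numbers $\Delta_i(S^\star,w)$ lie in $[0,b]$ and sum to $\mathrm{OPT}$. Each item is capped independently with probability $\varepsilon$. By Lemma 5.2 with $\vartheta=1$, capped items contribute at most $2\varepsilon\,\mathrm{OPT}+3\Lambda b$ to this sum, except with probability $2e^{-\Lambda}\le\delta/2$. In that case, by (7),

$$F(S^t,x^t)\ge\alpha F(S^\star,x^t)\ge\frac{\alpha}{1+\varepsilon}F(S^\star\cap W,w)\ge\frac{\alpha}{1+\varepsilon}\big((1-2\varepsilon)\mathrm{OPT}-3\Lambda b\big).$$

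We have $(1-\varepsilon)(1-2\varepsilon)\ge(1-4\varepsilon)(1+\varepsilon)$ and $3\Lambda+(1+\varepsilon)K\le2K$. Therefore $V_t\ge(1-4\varepsilon)\alpha\cdot\mathrm{OPT}-2Kb$. ∎

### 5.4 Proof of Corollary 4.4

Let $h=\lceil K/(\varepsilon\tau^2)\rceil$. Let $S_0$ contain the first $\min(h,|C_j|)$ items of each $C_j$, by index. The bound on $k$ gives $|S_0|+m+1\le\varepsilon k$. Call $j$ *large* if $|C_j|>h$, and let $F'$ be the sum of the terms of (2) with large $j$. We repeatedly use that $g_j(\lambda t)\ge\lambda g_j(t)$ for $0\le\lambda\le1$.

Given $y$, put $x_i=v_{y_i}$ and construct a set $S$ as follows.

1. Maximize the concave function $\sum_{j\text{ large}}g_j(\sum_{i\in C_j}x_iz_i)$ over $z\in[0,1]^n$ with $\sum_iz_i\le(1-\varepsilon)k$, to within a factor $1-\varepsilon$.
2. Keeping $\sum_iz_i$ and the inner sums fixed, move $z$ to a vertex of the resulting polytope. At most $m+1$ coordinates are then fractional.
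3. Let $S$ be the union of $S_0$ and the support of $z$. Then $|S|\le k$.

Run Algorithm 1 with the $m$ audits $a_i=\tau x_i\mathbf 1[i\in S\cap C_j]$, and output the set $S$ for the returned $y$. Assume the conclusions of Theorem 4.3.

For large $j$, the $j$-th audit has $a([n])\ge h\tau^2\ge K/\varepsilon$. By part (b), items with $y_i>s_i$ carry at most a $2\varepsilon$ fraction of $\sum_{i\in S\cap C_j}x_i$. Thus $F'(S,w)\ge(1-2\varepsilon)F'(S,x)$.

Let $S^+=S^\star\cup S_0$, where $S^\star$ is optimal. Since $|S^+|\le(1+\varepsilon)k$, the vector $(1-2\varepsilon)\mathbf 1_{S^+}$ is feasible in Step 1. Thus $F'(S,x)\ge(1-\varepsilon)(1-2\varepsilon)F'(S^+,x)$.

For large $j$, the sum $\Sigma_j=\sum_{i\in S^+\cap C_j}\tau w_i$ is at least $K/\varepsilon$. By Lemma 5.2, capped items contribute at most $2\varepsilon\Sigma_j+3\Lambda\le3\varepsilon\Sigma_j$ to each such sum, except with total probability $2me^{-\Lambda}\le\delta/2$. Part (a) then gives $F'(S^+,x)\ge\frac{1-3\varepsilon}{1+\varepsilon}F'(S^\star,w)$.

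Multiplying the three bounds yields $F'(S,w)\ge(1-9\varepsilon)F'(S^\star,w)$. Every category that is not large is contained in $S$, so its term is at least as large as under $S^\star$. ∎

### 5.5 Proof of Theorem 4.5

As in Section 5.1, we use independent uniform $u_i$ and may assume that the algorithm is ordinal. For a condition $\mathcal C$, write $f(u,\mathcal C)=1+u+97\cdot\mathbf 1[\mathcal C]$.

**Part (a).** Let $m=\lfloor\log_{10}(1/\tau)\rfloor$ and $k=\lfloor mp/10\rfloor$. Let $n$ be a large multiple of $m$, and split the items into $m$ equal categories. Call $i$ *high* if $u_i>1-k/n$. For $i$ in category $j$, put

$$\sigma_j=100^{j-1}\tau,\qquad w_i=\sigma_j\,f(u_i,\ i\text{ is high}),\qquad d_i=\frac1{99\sigma_j},$$

and let $F(S,x)=\sum_{i\in S}d_ix_i$. All scores lie in $[\tau,1/\tau]$. High items are worth between $98/99$ and $1$, and other items are worth at most $2/99$.

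A *cell* is the intersection of a category and a group. With probability tending to $1$ as $n$ grows, all cells have size at most $1.1n/(mp)$. A cell of that size contains a high item with probability at most $0.11$.

The categories occupy disjoint ranges of scores. So outside $G_1$ the algorithm learns only the order within each cell, which is independent of whether the cell contains a high item. Moreover, $G_1$ contains $k/p\le k/2$ high items in expectation. For large $n$, the expected utility is therefore at most $(1/2+0.11+2/99+o(1))k\le0.65k$.

If $c$ is small then $k$ is large, and there are at least $0.95k$ high items with probability at least $0.95$. In that case $\mathrm{OPT}\ge0.94k\ge0.94kb$. Some $u$ with this property has expected utility at most $0.65k/0.95<0.8\cdot\mathrm{OPT}$.

**Part (b).** Give item $i$ the two scores

$$w_{i1}=f\big(u_i,\ u_i>\tfrac12\big),\qquad w_{i2}=100\,f\big(1-u_i,\ u_i\le\tfrac12+\tfrac kn\big),$$

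and let its value be $w_{i1}/99+w_{i2}/9900$. Items of the set $P$ from Section 5.1 satisfy both conditions and are worth between $196/99$ and $2$. All other items satisfy exactly one and are worth at most $101/99$.

The first score increases with $u_i$, and the second decreases with $u_i$. Every second score exceeds every first score. So the order of the scores in $G_2$ reveals only the order of the $u_i$, and (3) applies. The algorithm thus selects at most $k/2+O(ck)$ items of $P$ in expectation. For small $c$, its expected utility is at most $1.52k$.

For small $c$ we also have $|P|\ge0.98k$ with probability at least $0.99$. In that case $\mathrm{OPT}\ge1.94k\ge kb/2$. Some $u$ with this property has expected utility at most $1.52k/0.99<0.8\cdot\mathrm{OPT}$. ∎

## 6 Limitations and conclusion

When each item has one biased score and groups are random, optimization under bias reduces to optimization without it. The reduction loses an $O(\varepsilon)$ fraction of the utility and the value of logarithmically many items. It never passes a group label to the optimizer, and approximate proportional representation follows from calibration alone.

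Several limitations remain. The powers of $1/\varepsilon$ and $\log(1/\tau)$ in $K$ are large, so the bound is asymptotic, and we have not evaluated the algorithm on data. We do not know the optimal powers, or whether the factor $\log n$ is necessary.

The guarantee also depends on the model. Bias must preserve order within each group, the probabilities $\pi_i$ must be known, and neither the objective nor the constraint may depend on the realized groups. These assumptions should be checked before the method is used in any application.
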